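\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Optimal rates in the strong invariance principle for stationary associated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the Koml\'os--Major--Tusn\'ady approximation with error $o(n^{1/p})$, for every $p>2$, for partial sums of stationary associated sequences, under a condition on the marginal law and the covariances alone. For bounded variables it suffices that $\sum k^{p-2}\Cov(X_0,X_k)<\infty$. For variables in $L^r$, $r>p$, the exponent $p-2$ becomes $(p-2)(r-1)/(r-p)$. In neither case does a weight of smaller order suffice. The case $p=4$ gives the exact Bahadur--Kiefer law for the sums and their inverse.
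\end{abstract}
\noindent{\bf Keywords:} association, strong approximation, Bahadur--Kiefer process, ARCH sequences\\
{\bf Running title:} Strong approximation and association

\section{Introduction}
A family of random variables is {\it associated} if any two bounded, coordinatewise nondecreasing functions of finitely many of its members have nonnegative covariance, see \cite{EPW}. Ferromagnets and percolation provide the classical examples. In a study of the Bahadur--Kiefer representation, Kulik \cite{Kulik} observed that the squares of a GARCH sequence are associated too, and used this to control nonlinear functions of the volatility through covariances.

Throughout, $\{X_k,k\in\mathbb Z\}$ is strictly stationary and associated, with $\E X_0=0$ and $0<\E X_0^2<\infty$. Put
$$
S_n=\sum_{k=1}^nX_k,\quad c_k=\Cov(X_0,X_k),\quad u(n)=\sum_{k\ge n}c_k,\quad \sigma^2=\sum_{k\in\mathbb Z}c_k .
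$$
By Newman and Wright \cite{NW1}, the weak invariance principle holds as soon as $\sigma^2<\infty$. We determine how much more is needed in order that the sequence can be defined together with a standard Wiener process $W$ so that
\begin{equation}\label{kmt}
S_n-\sigma W(n)=o(n^{1/p})\qquad\mbox{almost surely.}
\end{equation}
The value of $p$ matters. Bahadur--Kiefer remainders live on the scale $n^{1/4}$, up to logarithms (\cite{Kiefer}, \cite{DM}), so that (\ref{kmt}) determines them only if $p\ge4$. In \cite{Kulik} strong approximation serves only to give a law of the iterated logarithm.\\

For i.i.d. variables and $p>2$, (\ref{kmt}) holds if and only if $\E|X_0|^p<\infty$, and an exponential moment gives the error $O(\log n)$. This is due to Koml\'os, Major and Tusn\'ady \cite{KMT} and Major \cite{Major}.

For weakly dependent sequences, Merlev\`ede and Rio \cite{MR1} reached $p\le3$, up to a logarithm, under mixing-type conditions. Arbitrary $p$ was reached by Berkes, Liu and Wu \cite{BLW} for functions of i.i.d. innovations, in \cite{CDM} for random iterates, and in \cite{MR2} for geometrically ergodic Markov chains. These three papers extract independent or conditionally independent pieces from the innovations or from regeneration, and then appeal to the independent case. See also the recent preprint \cite{Sharp} on dependence conditions for this approximation.

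Association provides no such pieces, and it does not imply strong mixing. Yu \cite{Yu} obtained the error $O(n^{1/2-\epsilon})$, for some $\epsilon>0$, when $u(n)$ decays exponentially. His theorem was extended to random fields and to power decay in \cite{Balan}, \cite{BS} and \cite{Shashkin}, with errors of the same form. As far as we know, the rate $n^{1/4}$ has not been attained under covariance conditions, even for bounded variables and exponential decay.\\

We obtain (\ref{kmt}) for every $p>2$ under a sharp condition. In fact, under a milder decay of $u(n)$ we show that (\ref{kmt}) can fail only through a large increment of $S_n$ over a short interval.

The proof has two parts, and does not use the theorem for independent variables. First, truncated block sums are transported to a Gaussian vector by an Ornstein--Uhlenbeck flow whose speed depends on the dyadic scale. This loses a power of $\log n$. Second, the loss is removed by hiding the few large block sums in short Gaussian stretches. The first part draws on the dyadic scheme of \cite{KMT}, on Chatterjee's use of Stein's method for strong embeddings \cite{Chatterjee}, and on the Wasserstein bounds along the Ornstein--Uhlenbeck semigroup in \cite{LNP}, \cite{Bonis} and, for local dependence, \cite{FK}.\\

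The letter $C$ stands for constants which may change from line to line, and $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$. For $b\in\R^N$, $|b|_1$ and $|b|_2$ are the usual norms. We also use
$$
\|b\|=\max_{k\le N}|b_1+\cdots+b_k|,\qquad
\omega(n,m)=\max_{0\le j\le k\le n,\ k-j\le m}|S_k-S_j| .
$$

\section{Statement of results}
Let
$$
\Lambda(x)=\inf_{q\in\{1,2,\ldots\}}\left\{\frac{u(q)}{x^2}+\frac1x\,\E\Big(|X_0|-\frac xq\Big)_+\right\},\qquad x>0,
$$
and, for $2<p<r<\infty$,
$$
a(p,r)=\frac{(p-2)(r-1)}{r-p},\qquad a(p,\infty)=p-2 .
$$

\begin{thm}\label{main}
Let $p>2$. Then (\ref{kmt}) holds provided that
\begin{equation}\label{cond}
\int_1^\infty x^{p-1}\Lambda(x)\,dx<\infty .
\end{equation}
In particular, it holds in each of the following cases:
\begin{itemize}
\item[{\rm (i)}] $X_0\in L^r$ for some $p<r\le\infty$, and $\sum_{k\ge1}k^{a(p,r)}c_k<\infty$;
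\item[{\rm (ii)}] $\E|X_0|^p(\log^+|X_0|)^{p-1}<\infty$, and $c_k$ decays exponentially.
\end{itemize}
\end{thm}
For independent variables (\ref{cond}) is equivalent to $\E|X_0|^p<\infty$. In case (i) the weight cannot be reduced by any factor tending to zero.

\begin{thm}\label{sharp}
Let $2<p<r\le\infty$ and $0\le w_k\to0$. There is a centered stationary associated sequence with $X_0\in L^r$, $\sigma^2<\infty$ and $\sum_{k\ge1}w_kk^{a(p,r)}c_k<\infty$ such that, under every coupling with a Wiener process,
$$
\limsup_{n\to\infty}n^{-1/p}|S_n-\sigma W(n)|=\infty\qquad\mbox{almost surely.}
$$
\end{thm}
Theorem \ref{main} will follow from a criterion which assumes no moments beyond the second.

\begin{thm}\label{crit}
Let $p>2$, and let $u(n)=O(n^{-a})$ for some $a>(p-2)/2$. Fix $\theta$ with $(p-2)/a<\theta<2$. Then (\ref{kmt}) holds if and only if
\begin{equation}\label{incr}
\omega(n,n^{\theta/p})=o(n^{1/p})\qquad\mbox{almost surely.}
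\end{equation}
\end{thm}

\begin{thm}\label{expo}
If $\E e^{\lambda|X_0|}<\infty$ for some $\lambda>0$ and $c_k$ decays exponentially, then the error in (\ref{kmt}) can be made $o((\log n)^8)$. There is a sequence satisfying these assumptions for which it cannot be made $o((\log n)^2)$.
\end{thm}

For $\mu>0$ let $T_n=n\mu+S_n$ and $T^{-1}(t)=\min\{n\ge1:T_n>t\}$. The Bahadur--Kiefer process of these sums is
$$
R(t)=T_{[t]}+\mu T^{-1}(\mu t)-2\mu t,\qquad t\ge0 .
$$
\begin{cor}\label{bk}
If (\ref{cond}) holds with $p=4$, then almost surely
\begin{equation}\label{bklaw}
\limsup_{n\to\infty}\frac{\sup_{t\le n}|R(t)|}{n^{1/4}(\log n)^{1/2}(\log\log n)^{1/4}}=2^{1/4}\sigma^{3/2}\mu^{-1/2}.
\end{equation}
For bounded variables it suffices that $\sum_{k\ge1} k^2c_k<\infty$, and the exponent $2$ cannot be lowered.
\end{cor}

\begin{cor}\label{arch}
Let $\varepsilon_k$ be i.i.d. with $\E\varepsilon_0^2=1$, and let $b_0>0$, $b_j\ge0$, $\sum_{j\ge1}b_j<1$. Let $Y_k$ be the squared ARCH$(\infty)$ sequence obtained by iterating
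$Y_k=\varepsilon_k^2(b_0+\sum_{j\ge1}b_jY_{k-j})$, and assume $\E Y_0^2<\infty$. Let $g$ be nondecreasing and Lipschitz, with $g(Y_0)$ nondegenerate and in $L^r$, where $2<p<r\le\infty$. If $\sum_{j\ge1} j^{a(p,r)}b_j<\infty$, then $X_k=g(Y_k)-\E g(Y_k)$ satisfies (\ref{kmt}).
\end{cor}

\begin{remark}{\rm
We do not know the best power of the logarithm in Theorem \ref{expo}. All our results concern partial sums of stationary sequences. We make no claim about uniform approximation of the empirical process.}
\end{remark}

\section{Proofs of the theorems}
In Sections 3.1--3.5 we normalize $\sigma=1$. We often use the standard fact that, almost surely, for all large $n$ and all $1\le q\le n$,
\begin{equation}\label{wiener}
\sup\{|W(t)-W(s)|:\ s,t\le n,\ |t-s|\le q\}\le C\sqrt{q\log n}.
\end{equation}

\subsection{Association and variance bounds}
Two properties of association are needed.
\begin{itemize}
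\item[(A1)] Independence implies association. Association is preserved by coordinatewise nondecreasing maps, by changing all signs, and by limits in distribution \cite{EPW}.
\item[(A2)] Let $\xi=(\xi_1,\ldots,\xi_n)$ be associated and square integrable, and let $f,g$ have Lipschitz constants $f_i,g_i$ in the $i$th variable. Then
$$
|\Cov(f(\xi),g(\xi))|\le\sum_{i,j}f_ig_j\Cov(\xi_i,\xi_j).
$$
\end{itemize}
Property (A2) is Newman's inequality \cite{Newman}. It holds because $\sum f_i\xi_i\pm f$ and $\sum g_j\xi_j\pm g$ are nondecreasing. The next lemma uses arguments from \cite{Newman} and \cite{NW2}.

\begin{lem}\label{compare}
Let $\eta_1,\ldots,\eta_J$ be bounded, centered and associated, with partial sums $\Sigma_j$. Let $\Sigma^*$ be a sum of $J$ independent variables with the same marginal laws. For $\lambda>0$,
$$
\lambda^2P\Big(\max_j|\Sigma_j|>2\lambda\Big)\le\E(|\Sigma_J|-\lambda)_+^2
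\le\E(|\Sigma^*|-\lambda)_+^2+\sum_{i\ne j}\Cov(\eta_i,\eta_j).
$$
\end{lem}
{\it Proof.} Let $E_j=\{\max_{i\le j}\Sigma_i>2\lambda\}$. Association gives $\E\eta_{j+1}1_{E_j}\ge0$. Splitting $\Sigma_J$ at the first passage above $2\lambda$, we get $\E\Sigma_J1_{E_J}\ge2\lambda P(E_J)$. By the Cauchy--Schwarz inequality, $\lambda^2P(E_J)\le\E(\Sigma_J-\lambda)_+^2$. Adding the same bound for $-\eta$ gives the first inequality.

For the second, let $\phi(v)=(|v|-\lambda)_+^2$ and replace $\eta_J,\eta_{J-1},\ldots$ in turn by independent copies. Condition on the sum $c$ of the copies already inserted. By Hoeffding's identity, replacing $\eta_j$ lowers the expectation of $\phi$ by
$$
\iint\phi''(v+w+c)\,\Cov(1_{\{\Sigma_{j-1}>v\}},1_{\{\eta_j>w\}})\,dv\,dw\le2\,\Cov(\Sigma_{j-1},\eta_j),
$$
because $\phi''\le2$ and the covariance under the integral is nonnegative. \qed

For a given block length $m$, let $B_k=\sum_{(k-1)m<i\le km}X_i$, $k\in\mathbb Z$. These variables are associated, and
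\begin{equation}\label{block}
\sum_l\Cov(B_k,B_l)=m\sigma^2,\qquad\sum_{l:\,|l-k|\ge2}\Cov(B_k,B_l)\le2mu(m).
\end{equation}
With $\varphi_y(v)=(-y)\vee(v\wedge y)$, put
$$
B_k^y=\varphi_y(B_k)-\E\varphi_y(B_k),\qquad e_i(y)=\E\big(|B_1|^i1_{\{|B_1|>y\}}\big),\quad i=0,1,2 .
$$
Each $B_k^y$ is a nondecreasing 1-Lipschitz function of $B_k$. Moreover, $|B_k^y|\le2y$ and $\E|B_k-B_k^y|\le2e_1(y)$.

\subsection{Almost sure behavior of short increments}
We start with an inequality of Fuk--Nagaev type. Its blocking and truncation are modeled on the mixing case, see \cite[Chapter 6]{Rio}.

\begin{lem}\label{fn}
For $\kappa\ge3$ and $1\le m\le x^2$,
$$
P\Big(\max_{k\le m}|S_k|>9\kappa x\Big)\le C\big((m/x^2)^\kappa+m\Lambda(x)\big).
$$
\end{lem}
{\it Proof.} Fix $q$ and let $X_i'=\varphi_{x/q}(X_i)-\E\varphi_{x/q}(X_i)$. By Markov's inequality, $\sum_{i\le m}|X_i-X_i'|>x$ has probability at most $2mx^{-1}\E(|X_0|-x/q)_+$.

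Cut $\{1,\ldots,m\}$ into blocks of length $q$, the last one possibly shorter. A sum of the $X_i'$ over any part of a block is at most $2x$ in absolute value. Let $\eta_j$ be the sums over the odd blocks. By (A2), $\sum\E\eta_j^2\le m$ and $\sum_{i\ne j}\Cov(\eta_i,\eta_j)\le2mu(q)$. For $w\ge\lambda:=2\kappa x$, Bennett's inequality gives
$$
P(|\Sigma^*|>w)\le2\Big(\frac{em}{2xw}\Big)^{w/(2x)}\le2(m/x^2)^\kappa\,4^{-w/(2x)} .
$$
Hence, by Lemma \ref{compare},
$$
P\Big(\max_j|\Sigma_j|>4\kappa x\Big)\le C\big((m/x^2)^\kappa+mu(q)/x^2\big).
$$
The even blocks are treated alike. Since $8\kappa+3\le9\kappa$, it remains to take the infimum over $q$. \qed

\begin{prop}\label{short}
Condition (\ref{cond}) implies $u(n)=O(n^{2-p})$, and it implies (\ref{incr}) for every $0<\theta<2$.
\end{prop}
{\it Proof.} As $\Lambda$ is nonincreasing, $\Lambda(x)=o(x^{-p})$. So for large $x$ there is $q$ with $u(q)\le x^{2-p}$ and $\E(|X_0|-x/q)_+\le\E|X_0|/2$. The latter forces $q\le2x/\E|X_0|$, which proves the first claim.

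Let $n=2^\nu$, $m=\lceil n^{\theta/p}\rceil$ and $x=\epsilon n^{1/p}$, where $\epsilon>0$. Apply Lemma \ref{fn} to the intervals of length $2m$ starting at multiples of $m$. For large $\nu$,
$$
P(\omega(n,m)>18\kappa x)\le Cn(2m/x^2)^\kappa+Cn\Lambda(x).
$$
If $\kappa(2-\theta)>p$, the right side is summable in $\nu$ for every $\epsilon$. The Borel--Cantelli lemma and the monotonicity of $\omega$ give (\ref{incr}). \qed

\subsection{Gaussian comparison for truncated blocks}
A {\it test function} for an interval of integers is a function $f(b,\xi)$ of a vector $b$ and of finitely many real variables $\xi_i$, with $i$ outside the interval, such that
$$
|f(b,\xi)-f(b',\xi')|\le\|b-b'\|+|\xi-\xi'|_1 .
$$
We write $f(b,X)$ for its value at $\xi_i=X_i$. In this section and the next, $Z$ is a standard normal vector independent of $\{X_i\}$.

\begin{prop}\label{core}
Let $N=2^L$, $L\ge1$, $n=Nm$, and suppose that $m+nu(m)\le y^2$. Put $B^y=(B_1^y,\ldots,B_N^y)$. For every test function for $\{1,\ldots,n\}$,
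$$
|\E f(B^y,X)-\E f(\sqrt m\,Z,X)|\le C\big(yL^4+\sqrt n\,e_2(y)/m\big),
$$
with an absolute constant $C$.
\end{prop}
The proof occupies the rest of this section.

\subsubsection{Normalization and dyadic bounds}
Write $\bar B_k=B_k^y$ and $s^2=\E\bar B_0(\bar B_{-1}+\bar B_0+\bar B_1)$. We have $(\E\varphi_y(B_0))^2\le e_2(y)$ and
$$
|B_0B_k-\varphi_y(B_0)\varphi_y(B_k)|\le B_0^21_{\{|B_0|>y\}}+B_k^21_{\{|B_k|>y\}} .
$$
Together with (A2) and (\ref{block}) this gives $0\le m-s^2\le2mu(m)+9e_2(y)$. Since $\E\|Z\|\le2\sqrt N$ and $\sqrt n\,u(m)\le\sqrt{nu(m)}\le y$, it follows that
$$
\E\|(\sqrt m-s)Z\|\le C\big(y+\sqrt n\,e_2(y)/m\big).
$$
It therefore suffices to prove
\begin{equation}\label{goal}
|\E f(\bar B,X)-\E f(sZ,X)|\le CyL^4 .
\end{equation}
If $s=0$, then $\bar B=0$ and there is nothing to prove. Both (\ref{goal}) and the hypothesis, written as $m\sigma^2+nu(m)\le y^2$, are invariant under a change of scale. So for the rest of this proof we normalize $s=1$ instead of $\sigma=1$. Then $y\ge1$ and $\E\bar B_k^2\le1$. By mollifying in $b$, we may assume that $f$ is smooth in $b$, with bounded derivatives.

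Below, $\ell$ and $\ell'$ range over the $L$ {\it scales} $1,2,4,\ldots,N/2$. Let $[b]_\ell$ be the maximum of $|\sum_{k\in I}b_k|$ over the dyadic intervals $I\subset\{1,\ldots,N\}$ of length $\ell$.

\begin{lem}\label{dyadic}
Let $\zeta_k$ be the centered version of $\phi(\bar B_{k-1},\bar B_k,\bar B_{k+1})$, where $\phi$ is 12-Lipschitz in each variable on $[-2y,2y]^3$. Then
$\E[\zeta]_\ell\le C(\sqrt{L\ell}+yL)$.
\end{lem}
{\it Proof.} Adding and subtracting $12(\bar B_{k-1}+\bar B_k+\bar B_{k+1})$, we reduce to a nondecreasing $\phi$ with Lipschitz constant 24. Then the $\zeta_k$ are associated, $|\zeta_k|\le Cy$ and $\E\zeta_k^2\le C$.

It is enough to sum over $k$ in one residue class modulo 4. Let $\Sigma_I$ be such a sum over $I$. Distinct terms now involve nonadjacent blocks. By (A2) and (\ref{block}), their covariances add up to at most $Cnu(m)\le Cy^2$, over all $I$ together. Let $\lambda$ be a large multiple of $\sqrt{L\ell}+yL$. Bernstein's inequality gives $P(|\Sigma_I^*|>w)\le2e^{-2Lw/\lambda}$ for $w\ge\lambda$, so that $\E(|\Sigma_I^*|-\lambda)_+^2\le\lambda^2/N$. By Lemma \ref{compare},
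$\sum_I\E(|\Sigma_I|-\lambda)_+^2\le\lambda^2+Cy^2$, and the claim follows. \qed

A Haar vector of scale $\ell$ equals $1$ on the left half of a dyadic interval of length $2\ell$, $-1$ on the right half, and $0$ elsewhere. We count $(1,\ldots,1)$ as one more Haar vector of scale $N/2$. These vectors form an orthogonal basis of $\R^N$. If a matrix $\Phi$ multiplies those of scale $\ell$ by $\phi(\ell)$, then
\begin{equation}\label{mult}
\|\Phi b\|\le3\sum_\ell|\phi(\ell)|\,[b]_\ell .
\end{equation}
Indeed, the coefficient of a Haar vector in $b$ is at most $[b]_\ell/\ell$ in absolute value, and the nonconstant vectors of one scale have disjoint supports and zero sums.

\subsubsection{The flow}
Let $A$ multiply the Haar vectors of scale $\ell$ by $1/\ell$, and put
$$
P_t=e^{-tA},\quad Q_t=({\rm Id}-P_t^2)^{1/2},\quad g_t(b,\xi)=\E f(P_tb+Q_tZ,\xi).
$$
Take $t_0=y^2L^2$ and $t_1=t_0+N^2$. By (\ref{mult}), Lemma \ref{dyadic} and $\E[Z]_\ell\le C\sqrt{L\ell}$,
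\begin{align*}
\E\|P_{t_0}\bar B+Q_{t_0}Z-\bar B\|
&\le C\sum_\ell\Big\{\Big(1\wedge\frac{t_0}\ell\Big)(\sqrt{L\ell}+yL)+\sqrt{\frac{t_0}\ell}\sqrt{L\ell}\Big\}\\
&\le CyL^{5/2}.
\end{align*}
The eigenvalues of $P_{t_1}$ are at most $e^{-2N}$, so
$\E\|P_{t_1}\bar B+Q_{t_1}Z-Z\|\le2Ne^{-2N}\le1$. Since $\log(t_1/t_0)\le CL$, the bound (\ref{goal}) will follow from
\begin{equation}\label{speed}
\Big|\frac d{dt}\E g_t(\bar B,X)\Big|\le\frac{CyL^3}t,\qquad t\ge t_0 .
\end{equation}

Fix $t\ge t_0$ and let $U=P_tQ_t^{-1}Z$. In the Haar basis,
\begin{equation}\label{U}
U=\sum_\ell\mu_\ell\sum_{h\ {\rm of\ scale}\ \ell}Z_hh,\qquad
\mu_\ell^2=\frac1{2\ell(e^{2t/\ell}-1)}\le\frac{e^{-t/\ell}}{4t},
\end{equation}
with independent standard normal $Z_h$. Hence $\E U_k^2\le L/t$ and $\E(AU)_k^2\le Ct^{-3}$. Let $U^*=\max_k|U_k|$. For $w\ge2$,
$$
P(U^*>wL/\sqrt t)\le2Ne^{-w^2L/2}\le2e^{-w^2/4}.
$$
As $yL\le\sqrt t$, we obtain
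\begin{equation}\label{Umax}
y\,\E U^*\le C,\qquad\E\big((U^*)^2+L/t\big)e^{6yU^*}\le CL^2/t .
\end{equation}

Put $\psi=A\nabla_bg_t$. The backward equation of the Ornstein--Uhlenbeck semigroup reads
$$
\partial_tg_t=\sum_k(\partial_k\psi_k-b_k\psi_k).
$$
For $d\in\R^N$ let ${\cal E}(d)=\exp(\langle d,U\rangle-\frac12|P_tQ_t^{-1}d|_2^2)$. Shifting the Gaussian vector, we find
\begin{equation}\label{shift}
\psi(b+d,\xi)=\E\big[{\cal E}(d)\,AP_t\nabla_bf(P_tb+Q_tZ,\xi)\big].
\end{equation}
Gaussian integration by parts also gives
$\psi_k(b,\xi)=\E[(AU)_kf(P_tb+Q_tZ,\xi)]$. By (\ref{mult}), $\|P_tb\|\le3L|b|_1$. So $\psi_k$ has Lipschitz constant at most $CLt^{-3/2}$ in each $b_l$ and each $\xi_i$.

Let $d^{(k)}\in\R^N$ agree with $\bar B$ at the coordinates $l$ with $|l-k|\le1$, and vanish elsewhere. Apply (A2) to the $X_i$. The only adjacent pairs of blocks that contribute are $(1,0)$ and $(N,N+1)$, so (\ref{block}) gives
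$$
\sum_{k=1}^N|\E\bar B_k\psi_k(\bar B-d^{(k)},X)|\le CLt^{-3/2}\big(nu(m)+m\sigma^2\big)\le Cy/t .
$$
Add these terms to the expectation of the backward equation. Using (\ref{shift}) and its derivative at $d=0$, we get
\begin{equation}\label{stein}
\frac d{dt}\E g_t(\bar B,X)=\E\langle AP_t\rho,\nabla_bf(P_t\bar B+Q_tZ,X)\rangle+O(y/t),
\end{equation}
where
$$
\rho_k=U_k+\bar B_k\big({\cal E}(-d^{(k)})-1\big).
$$
The expectation on the right of (\ref{stein}) is at most $\E\|AP_t\rho\|$ in absolute value.

\subsubsection{Bound on the remainder}
We claim that
\begin{equation}\label{rho}
\E[\rho]_\ell\le CyL^2(1+\ell/t).
\end{equation}
Given this, (\ref{mult}) yields
$$
\E\|AP_t\rho\|\le CyL^2\sum_\ell e^{-t/\ell}(1/\ell+1/t)\le CyL^3/t,
$$
which proves (\ref{speed}).

To verify (\ref{rho}), write $\rho=\rho'+\rho''$ with $\rho_k'=U_k-\bar B_k\langle d^{(k)},U\rangle$, and set
$$
\beta_k=|\bar B_{k-1}|+|\bar B_k|+|\bar B_{k+1}|,\qquad
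\chi_k=\bar B_k(\bar B_{k-1}+\bar B_k+\bar B_{k+1})-1 .
$$
Here $\E\chi_k=0$ because $s=1$. Lemma \ref{dyadic} applies to $\beta_k^2/y$ and to $\chi_k/y$. With $yL\le\sqrt t$ it gives
\begin{equation}\label{chi}
\E[\beta^2]_\ell\le C(\ell+t),\qquad\E[\chi]_\ell\le Cy\sqrt L(\sqrt\ell+\sqrt t).
\end{equation}
Since $|e^{-v-w/2}-1+v|\le\frac12(v^2+w)e^{|v|}$ for $w\ge0$, we have
$$
|\rho_k''|\le y\beta_k^2\big((U^*)^2+L/t\big)e^{6yU^*}.
$$
As $U$ and $\beta$ are independent, (\ref{Umax}) and (\ref{chi}) prove (\ref{rho}) for $\rho''$.

Next, for an interval $I$, changing the order of summation shows that
$$
\Big|\sum_{k\in I}\rho_k'+\sum_{k\in I}\chi_kU_k\Big|\le Cy^2U^*,
$$
because only terms at the two ends of $I$ remain. The right side has mean at most $Cy$. The part of scale $\ell'$ in (\ref{U}) is constant on dyadic intervals of length $\ell'$, and it is bounded by $2\mu_{\ell'}\max_h|Z_h|$. With $j=\ell\wedge\ell'$, its contribution to $\E[\chi U]_\ell$ is therefore at most
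$$
C\mu_{\ell'}\sqrt L\,\frac\ell j\,\E[\chi]_j
\le CyL\,e^{-t/(2\ell')}\,\frac\ell j\Big(1+\sqrt{j/t}\Big)\le CyL(1+\ell/t).
$$
In the last step, for $\ell'<\ell$, we used that $(v+\sqrt v)e^{-v/2}$ is bounded, with $v=t/\ell'$. Summing over the $L$ values of $\ell'$ proves (\ref{rho}) for $\rho'$. This completes the proof of Proposition \ref{core}. \qed

\subsection{Removing the truncation}
In this section the hypotheses of Theorem \ref{crit} and (\ref{incr}) are in force. Because of the factor $L^4$, Proposition \ref{core} must be used with $y$ well below $n^{1/p}$. The parts cut off at such a level need not have a negligible sum. We shall move them to short stretches where they barely change the law.

Fix $\theta'\in((p-2)/a,\theta)$, and then $\delta>0$ so small that
$$
\theta'<\theta(1-\delta),\qquad p-a\theta'<2(1-\delta),\qquad p\delta<p/2-1 .
$$
For $n=2^\nu$ put
$$
x=n^{1/p},\qquad y=x^{1-\delta/(8p)},\qquad z=x^{1-\delta}.
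$$
Choose powers of two $m\asymp x^{\theta'}$, $J\asymp x^{\delta/2}$ and $K\asymp z^p/m$, and let $N=n/m$. We consider only large $\nu$. Comparing exponents, we then have
\begin{equation}\label{par1}
m\le z^\theta,\qquad m+nu(m)\le z^2,\qquad2\le K\le N/J,
\end{equation}
\begin{equation}\label{par2}
Jz+ny^{1-p}/J+xny^{1-p}z^{-p/2}+\sqrt n\,y^{2-p}\le Cy .
\end{equation}

\begin{lem}\label{tails}
For $z\le v\le x$ and $i=0,1,2$ we have $e_i(v)\le Cmv^{i-p}$.
\end{lem}
{\it Proof.} For $w\ge v$ let $\phi_w(b)=1\wedge(2|b|/w-1)_+$ and $M=\sum_{1\le k\le w^p/m}\phi_w(B_k)$. Since $m\le w^\theta$ and $w$ is large, (\ref{incr}) gives $P(M=0)\ge1/2$. By Chebyshev's inequality, (A2) and (\ref{block}),
$$
\tfrac12(\E M)^2\le\Var M\le3\E M+8w^{p-2}u(m).
$$
Thus $\E M\le6+4w^{p/2-1}\sqrt{u(m)}$. As $u(m)\le z^2/n\le v^{2-p}$,
$$
P(|B_1|>w)\le Cmw^{-p}\,\E M\le Cmv^{-p}(v/w)^{1+p/2}.
$$
Integrate this bound, noting that $1+p/2>2$. \qed

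Divide $\{1,\ldots,N\}$ into $J$ consecutive groups $G_j$ of equal size. Let $D_j$ consist of the first $K$ indices of $G_j$, and let $D=\bigcup D_j$. Define $H\in\R^N$ by
$$
H_k=\frac1K\sum_{l\in G_j\setminus D_j}(B_l-B_l^y)\quad(k\in D_j),\qquad H_k=0\quad(k\notin D).
$$
With $B=(B_1,\ldots,B_N)$, put
$$
V=B1_D+B^y1_{D^c}+H .
$$
Both $B_l^y$ and $B_l-B_l^y$ are nondecreasing in $B_l$. Hence the map $(X_1,\ldots,X_n)\mapsto V$ is 1-Lipschitz for the norms $|\cdot|_1$.

\begin{prop}\label{hide}
{\rm (a)} With probability at least $1-Cx^{-\delta/4}$,
$$
\|B-V\|\le2\max_{1\le k\le N}|B_k|+Cy .
$$
{\rm (b)} Let $f$ be a test function for $\{1,\ldots,n\}$ whose oscillation in the first argument is at most $x$. Then
$$
|\E f(V,X)-\E f(\sqrt m\,Z,X)|\le Cy\nu^4 .
$$
\end{prop}
{\it Proof.} (a) The coordinates of $B-V$ sum to zero on every group. So
$$
\|B-V\|\le\max_j\sum_{l\in G_j}|B_l-B_l^y|\le\max_j\sum_{l\in G_j}|B_l|1_{\{|B_l|>y\}}+\frac NJe_1(y).
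$$
The last term is at most $Cy$, by Lemma \ref{tails} and (\ref{par2}). Consider the event that some group contains $k,l$ with $|k-l|\ge2$ and $|B_k|,|B_l|>y$. Summing $\E\phi_y(B_k)\phi_y(B_l)$ over such pairs and using (A2), we bound its probability by
$$
\frac{N^2}Je_0(y/2)^2+\frac{8nu(m)}{y^2}\le C\frac{(x/y)^{2p}}J+\frac{8z^2}{y^2}\le Cx^{-\delta/4}.
$$
Off this event every group contains at most two indices with $|B_l|>y$.

(b) We pass from $V$ to $\sqrt m\,Z$ in four steps. The {\it cost} of a step is the absolute change in the expectation of $f$.

{\it Step 1.} For $j=1,\ldots,J$ in turn, replace $B1_{D_j}$ by $B^z1_{D_j}$, and then by $\sqrt m\,Z1_{D_j}$. The first replacement costs at most $2Ke_1(z)\le Cz$. For the second, freeze the Gaussian coordinates already inserted. All remaining terms, including $H$, depend only on the $X_i$ outside the blocks of $D_j$, and jointly in a 1-Lipschitz way. We thus have a test function for the interval formed by these $K$ blocks. By stationarity and (\ref{par1}), Proposition \ref{core} applies at level $z$. It bounds the cost by
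$$
C\big(z\nu^4+\sqrt{Km}\,e_2(z)/m\big)\le C(z\nu^4+z^{2-p/2})\le Cz\nu^4 .
$$
At total cost $CJz\nu^4$ we arrive at $\sqrt m\,Z1_D+B^y1_{D^c}+H$.

{\it Step 2.} Delete $H$. Given $\{X_i\}$, it is a deterministic shift of the Gaussian vector $\sqrt m\,Z1_D$. The total variation distance between the two conditional laws is at most
$$
|H|_2/\sqrt m\le|B-B^y|_1/\sqrt{Km}.
$$
By the bound on the oscillation of $f$ and Lemma \ref{tails}, the cost is at most $Cxny^{1-p}z^{-p/2}$.

{\it Step 3.} Reverse Step 1, now without $H$, and then replace $B1_D$ by $B^y1_D$. This leads to $B^y$, at cost at most $CJz\nu^4+2JKe_1(y)\le CJz\nu^4$.

{\it Step 4.} Replace $B^y$ by $\sqrt m\,Z$. By Proposition \ref{core} at level $y$, this costs at most $C(y\nu^4+\sqrt n\,y^{2-p})$.

The claim now follows from (\ref{par2}). \qed

\subsection{Conclusion of the proofs of the approximations}
It remains to build one Wiener process for all the intervals $I_\nu=\{2^\nu+1,\ldots,2^{\nu+1}\}$, although the corresponding parts of the sequence are dependent.

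\begin{lem}\label{glue}
For $\nu\ge\nu_0$ let $m_\nu$ divide $2^\nu$. Let $V_\nu\in\R^{2^\nu/m_\nu}$ be a function of $(X_i)_{i\in I_\nu}$ which is 1-Lipschitz for $|\cdot|_1$. Let $x_\nu>0$ be nondecreasing and $\sum\epsilon_\nu<\infty$. Suppose that
$$
|\E f(V_\nu,X)-\E f(\sqrt{m_\nu}\,Z,X)|\le\epsilon_\nu x_\nu
$$
for every test function for $I_\nu$ with oscillation at most $x_\nu$ in the first argument, where $Z$ is standard normal and independent of $\{X_i\}$. Then $\{X_i\}$ can be defined together with a Wiener process $W$ so that
$$
\sum_\nu\|V_\nu-W_\nu\|/x_\nu<\infty\qquad\mbox{almost surely,}
$$
where $W_\nu$ is the vector of increments of $W$ over the successive subintervals of $[2^\nu,2^{\nu+1}]$ of length $m_\nu$.
\end{lem}
{\it Proof.} Let $F(b_{\nu_0},\ldots,b_M)$ be 1-Lipschitz for the metric
$$
d_M(b,b')=\sum_{\nu=\nu_0}^M1\wedge(\|b_\nu-b_\nu'\|/x_\nu).
$$
In $\E F(V_{\nu_0},\ldots,V_M)$ replace the $V_\nu$ by independent Gaussian vectors, in increasing order of $\nu$. At step $\nu$ the earlier arguments are independent of $\{X_i\}$ and can be frozen. The later ones are Lipschitz functions of the $X_i$ outside $I_\nu$. Since $x_\nu$ is nondecreasing, $x_\nu F$ is then a test function of the required kind. So the total change is at most $\sum\epsilon_\nu$.

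By the Kantorovich--Rubinstein theorem, for each $M$ there is a coupling of the sequences $(V_\nu)$ and $(W_\nu)$ with $\E d_M\le\sum\epsilon_\nu$. These couplings have fixed marginals, so a subsequence converges weakly. The $d_M$ are bounded, continuous and increasing in $M$, so the limit satisfies the same bound for every $M$. Finally, generate $\{X_i\}$ from its conditional law given $(V_\nu)$, and $W$ from its conditional law given $(W_\nu)$. \qed

\noindent{\it Proof of Theorem \ref{crit}.} Necessity follows from (\ref{wiener}), as $\theta<2$.

For sufficiency, carry out the construction of Section 3.4 on each $I_\nu$ with $\nu$ large. By Proposition \ref{hide}(b), Lemma \ref{glue} applies with $x_\nu=2^{\nu/p}$ and $\epsilon_\nu=C\nu^4x_\nu^{-\delta/(8p)}$. Hence $\|V_\nu-W_\nu\|=o(x_\nu)$ almost surely. By Proposition \ref{hide}(a), the Borel--Cantelli lemma and (\ref{incr}), the vector of block sums on $I_\nu$ is within $o(x_\nu)$ of $V_\nu$ in the norm $\|\cdot\|$. Inside the blocks, $S$ and $W$ oscillate by $o(x_\nu)$, by (\ref{incr}) and (\ref{wiener}). Therefore
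$$
\max_{k\in I_\nu}|S_k-S_{2^\nu}-W(k)+W(2^\nu)|=o(2^{\nu/p})\qquad\mbox{almost surely.}
$$
Summation over $\nu$ gives (\ref{kmt}). \qed

\noindent{\it Proof of Theorem \ref{main}.} By Proposition \ref{short}, Theorem \ref{crit} applies with $a=p-2$ and $\theta=3/2$. It remains to check (\ref{cond}) in the special cases.

In (i) with $r<\infty$, take $q=\lceil x^\gamma\rceil$, where $\gamma=(r-p)/(r-1)$. Then $x/q\ge\frac12x^{(p-1)/(r-1)}$, and Fubini's theorem bounds the integral in (\ref{cond}) by
$$
C\sum_{k\ge1}k^{(p-2)/\gamma}c_k+C\,\E|X_0|^r<\infty .
$$
If $|X_0|\le M$, take $q=[x/M]$ for $x\ge M$. The second term in $\Lambda$ vanishes, and the first contributes at most $C\sum k^{p-2}c_k$. In (ii) take $q=\lceil M\log x\rceil$ for $x\ge2$, with $M$ so large that $u(q)\le Cx^{-p}$. The integral is then at most $C+C\,\E|X_0|^p(\log^+|X_0|)^{p-1}$. \qed

\noindent{\it Proof of the upper bound in Theorem \ref{expo}.} For $n=2^\nu$ choose a power of two $m\asymp\nu$ with $nu(m)\le1$, and let $y=Mm\nu$. By Jensen's inequality, $\E e^{\lambda|B_1|/m}\le\E e^{\lambda|X_0|}$. So $e_1(y)+e_2(y)\le1/n$ if the constant $M$ is large. Proposition \ref{core} gives
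$$
|\E f(B,X)-\E f(\sqrt m\,Z,X)|\le C\nu^6
$$
for every test function. Apply Lemma \ref{glue} with $x_\nu=\nu^8$, taking for $V_\nu$ the block sums themselves. By Kronecker's lemma, $\sum_{j\le\nu}\|V_j-W_j\|=o(\nu^8)$. The oscillations inside blocks are $O(\nu^2)$, by (\ref{wiener}) and because $X_k=O(\log k)$ almost surely. \qed

\subsection{Optimality}
Take integers $q_j\ge1$, heights $h_j\ge1$ and probabilities $\lambda_j>0$ with $\sum\lambda_jq_j^2h_j^2<\infty$. Let $\xi_{j,i}$, $j\ge1$, $i\in\mathbb Z$, be independent Bernoulli variables with means $\lambda_j$. Put
$$
Y_k=\sup_j\max_{0\le i<q_j}h_j\xi_{j,k-i},\qquad\mu=\E Y_0,\qquad X_k=Y_k-\mu .
$$
This sequence is stationary, and it is associated by (A1). For $\phi\ge0$ with $\phi(0)=0$, and for $k\ge0$,
\begin{equation}\label{ex}
\E\phi(Y_0)\le\sum_j\lambda_jq_j\phi(h_j),\qquad c_k\le\sum_j\lambda_jh_j^2(q_j-k)_+ .
\end{equation}
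The second bound follows by applying (A2) to the $\xi_{j,i}$ with $j\le M$ and letting $M\to\infty$. In particular, $\sigma^2<\infty$.

Let $n_j=\lceil j/\lambda_j\rceil+q_j$. The probability that $\xi_{j,i}=0$ for all $1\le i\le\lceil j/\lambda_j\rceil$ is at most $e^{-j}$. So almost surely, for all large $j$, the set $\{1,\ldots,n_j\}$ contains $q_j$ consecutive indices at which $Y_k\ge h_j$. By (\ref{wiener}), under any coupling,
\begin{equation}\label{low}
2\max_{k\le n_j}|S_k-\sigma W(k)|\ge q_j(h_j-\mu)-C\sqrt{q_j\log n_j}
\end{equation}
for all large $j$.\\

\noindent{\it Proof of Theorem \ref{sharp}.} Write $a=a(p,r)$ and set
$$
h_j=(j^{-4}q_j^{p-1})^{1/(r-p)},\qquad x_j=q_jh_j,\qquad\lambda_j=j^2x_j^{-p},
$$
with $h_j=1$ if $r=\infty$. For $r<\infty$ we have $\lambda_jq_jh_j^r=j^{-2}$, so $Y_0\in L^r$ in either case. By (\ref{ex}),
$$
\sum_{k\ge1}w_kk^ac_k\le\sum_j\lambda_jx_j^2q_j^a\cdot q_j^{-a-1}\sum_{k=1}^{q_j}w_kk^a .
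$$
The factor $\lambda_jx_j^2q_j^a=j^{2+4(p-2)/(r-p)}$ does not depend on $q_j$, while the remaining factor tends to zero as $q_j\to\infty$. Choose the $q_j$ so large that this series and $\sum\lambda_jx_j^2$ converge, and that
$$
h_j\ge1,\qquad\sum_j\lambda_jx_j\le1/4,\qquad n_j\le2x_j^p/j .
$$
Then $\mu\le1/4$. The right side of (\ref{low}) eventually exceeds $x_j/2\ge\frac12(jn_j/2)^{1/p}$, which proves the theorem. \qed

\noindent{\it Proof of the lower bound in Theorem \ref{expo}.} Take $q_j=h_j=j$ and $\lambda_j=e^{-j}$. By (\ref{ex}), $\E e^{Y_0/2}<\infty$ and $c_k=O(e^{-k/2})$. The right side of (\ref{low}) is asymptotic to $j^2$, and hence to $(\log n_j)^2$. \qed

\subsection{Proofs of the corollaries}
{\it Proof of Corollary \ref{bk}.} The reduction to the Wiener process is standard, cf. \cite{DM} and \cite{CC}. Let $\tau=T^{-1}(\mu t)$. By (\ref{kmt}) with $p=4$, almost surely $\tau/t\to1$ and $0<T_\tau-\mu t\le\mu+X_\tau=o(t^{1/4})$. Hence
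$$
\mu(\tau-t)=-\sigma W(\tau)+o(t^{1/4}),\qquad R(t)=\sigma(W(t)-W(\tau))+o(t^{1/4}).
$$
By (\ref{wiener}), first $\tau-t=O(\sqrt{t\log t})$, and then $\tau=t-\sigma W(t)/\mu+O(t^{1/3})$. One more application gives
$$
R(t)=\sigma\big\{W(t)-W(t-\sigma W(t)/\mu)\big\}+o(t^{1/4})\qquad\mbox{almost surely.}
$$
So (\ref{bklaw}) is equivalent to a statement about $W$, $\mu$ and $\sigma$ alone. Deheuvels and Mason \cite{DM} proved (\ref{bklaw}) for positive i.i.d. summands with a finite fourth moment. Taking gamma variables with mean $\mu$ and variance $\sigma^2$ shows that this statement is true.

Now let $0\le\gamma<2$. Take the example of Theorem \ref{sharp} with $r=\infty$, $2+\gamma<p<4$ and $w_k=k^{\gamma+2-p}$, and let $\mu=\E Y_0$. Then $\sum k^\gamma c_k<\infty$. Since $T^{-1}$ is nondecreasing, $R$ increases by at least $q_j(1-2\mu)\ge q_j/2$ across a run of $q_j$ ones. Thus $\sup_{t\le n_j}|R(t)|\ge n_j^{1/p}$ for large $j$, and the upper limit in (\ref{bklaw}) is infinite. \qed

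\noindent{\it Proof of Corollary \ref{arch}.} As in \cite{Kulik}, the $Y_k$ are limits of nondecreasing functions of the $\varepsilon_i^2$, and so they are associated. Write $a=a(p,r)$, $b=(b_j)_{j\ge1}$, $\beta=\sum_{j\ge1}b_j<1$, and let $\pi=\sum_{i\ge0}b^{*i}$ be the sum of the convolution powers. The variables $v_k=Y_k-\E(Y_k\mid\varepsilon_i,i<k)$ are orthogonal, and inverting the recursion in $L^2$ gives
$Y_k-\E Y_k=\sum_{j\ge0}\pi_jv_{k-j}$. Moreover,
$$
\sum_jj^a\pi_j\le\sum_{i\ge1}i^{a+1}\beta^{i-1}\sum_{j\ge1}j^ab_j<\infty .
$$
Since $\Cov(Y_0,Y_k)=\E v_0^2\sum_j\pi_j\pi_{j+k}$, we get $\sum k^a\Cov(Y_0,Y_k)<\infty$. By (A2) the same holds for $g(Y_k)$, and Theorem \ref{main}(i) applies. \qed

\end{document}
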